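# The cost of not ignoring objectives in scale-free multi-objective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A critical point of $m$ objectives can be found at the price of one objective, by ignoring all the others. We study what it costs not to ignore them. The *share* of an objective is the multiplier of its normalized gradient, which does not depend on its scale. We assume Lipschitz gradients that point outward on the unit sphere, so that critical points with any prescribed shares exist, and prove three results for randomized first order methods.

1. Without convexity, every closed set of allowed shares is of one of two kinds. Either some objective may hold half of the total, and $O(1/\epsilon^2)$ queries suffice, or the cost is $\epsilon^{-\Theta(n)}$ for $n\ge 8$ variables and small $\epsilon$.
2. For strongly convex objectives, with dimension, condition number and $1/\epsilon$ suitable polynomials in $m$, keeping every share at most $1/k$ costs between $e^{ck}$ and $e^{Ck\log m}$ queries when $C\log m\le k\le m$.
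3. With condition number $\kappa$, all shares can be brought within a factor $\sqrt\kappa$ of one another in $\mathrm{poly}(\kappa/\epsilon)$ queries, whatever $m$ and $n$. A factor $\rho\le c\sqrt\kappa$ requires $e^{c\kappa/\rho^2}$ queries when $m$, $n$ and $1/\epsilon$ are suitable polynomials in $\kappa$.

## 1 Introduction

This paper concerns critical points of $F=[f_1,\dots,f_m]^T:\mathbb R^n\to\mathbb R^m$, the points at which no direction has negative slope for every objective [5]. Write $\mathbb B$ for the closed Euclidean unit ball and $\Delta_m$ for the probability simplex. The class $\mathcal F(m,n)$ consists of the problems in which every $\nabla f_i$ is $1$-Lipschitz and
$$\nabla f_i(x)^Tx\ge0\quad\text{whenever }\|x\|=1 .$$
In the subclass $\mathcal F_\kappa(m,n)$, every $f_i$ is also $(1/\kappa)$-strongly convex. A *query* returns the value and gradient of one objective at one point. Throughout, $0<\epsilon\le1/2$, and $c,C$ are positive absolute constants that may change between occurrences.

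Multi-objective steepest descent reaches approximate criticality in $O(m/\epsilon^2)$ queries [6]. Oliveira and Takahashi [13] removed the factor $m$, for a measure of criticality built on incremental estimates of their *central descent direction*
$$V_c(x)=\operatorname{argmin}\{\|V\|^2:\ \nabla f_i(x)^TV\le-\|\nabla f_i(x)\|\text{ for all }i\}.$$
They note that minimizing one objective and discarding the rest is just as cheap, and they find that answer unsatisfactory. They also object to scalarization, because weights presuppose comparable scales. What is wanted is a cheap method that takes the objectives into account without comparing their units.

**Problem description.** The following definition makes this requirement precise.

**Definition.** A point $x$ is *$\epsilon$-critical with shares* $\lambda\in\Delta_m$ if
$$\Big\|\sum_i\lambda_iu_i\Big\|\le\epsilon$$
for some $u_1,\dots,u_m\in\mathbb B$ such that $u_i=\nabla f_i(x)/\|\nabla f_i(x)\|$ whenever $\|\nabla f_i(x)\|>\epsilon$. The *cost* of a set $\Lambda\subseteq\Delta_m$ on a class of problems is the least number of queries with which a randomized method returns, on every problem of the class and with probability at least $2/3$, a point of $\mathbb B$ that is $\epsilon$-critical with some shares in $\Lambda$.

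An objective with a vanishing gradient has no preferred direction, so its $u_i$ is left free, as in the optimality condition of the Fermat–Weber problem. Three observations frame the problem.

**P1.** *Shares are scale-free. An increasing transformation of an objective, with positive derivative, affects only the test for a small gradient.*

**P2.** *Critical points with any prescribed shares exist (Lemma 2.1).*

**P3.** *The usual methods do not control the shares. The criticality test of central descent accepts any shares. At a minimizer of $\sum_iw_if_i$ the shares are proportional to $w_i\|\nabla f_i\|$, which is known only afterwards.*

We ask three questions.

**Q1.** *Which sets of shares can be reached at the price of a single objective?*

**Q2.** *Under convexity, does it become cheap to spread the shares over $k$ objectives if the method may choose them freely among $m\gg k$?*

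**Q3.** *How evenly can all $m$ objectives be treated with polynomially many queries?*

Theorem 3.1 answers Q1 on $\mathcal F(m,n)$. For small $\epsilon$, every closed set of shares is either reached by ignoring all but one objective or has a cost exponential in $n$. Theorem 3.4 answers Q2 negatively for polynomially large condition numbers: keeping any $k$ objectives and searching a grid of weights is optimal up to a factor $\log m$ in the exponent. Theorem 3.6 answers Q3 on $\mathcal F_\kappa$. The best ratio between largest and smallest share that a polynomial method can guarantee is $\sqrt\kappa$, up to a factor $O(\sqrt{\log\kappa})$.

**Paper layout.** The rest of this section reviews earlier work. Section 2 collects elementary properties of shares. Section 3 contains the three theorems, and Section 4 discusses what remains open. One upper bound is proved in the appendix.

### 1.1 On normalized gradients and hidden paths

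Points with equal shares were proposed by Hylland and Zeckhauser [11] for selecting public goods. Chung and Duggan [4] call them *directional equilibria*. Garg et al. [8] study an incremental iteration for them, and record that convergence of such iterations is open outside special cases. Equalizing weighted gradient norms is also the principle of GradNorm [3], and bargaining from normalized gradients is studied in [9]. Our lower bounds rule out a polynomial worst-case query bound for every method that seeks directional equilibria, even with strongly convex objectives and much weaker requirements than equal shares. They do not address asymptotic convergence of a particular iteration.

**Hidden paths.** Exponential lower bounds for Brouwer fixed points go back to Hirsch, Papadimitriou and Vavasis [10], who hide the solution at the end of a long path. Rubinstein [14] obtained a version at constant Euclidean accuracy, and Bernasconi et al. [2] proved an exponential bound for min-max optimization. We borrow the hidden path, with forward flow at its centre and backward flow around it. Lemma 3.5 is a field of the kind constructed in [14]. The new difficulty is to produce such behaviour from gradients, for all allowed shares at once.

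For this we use a function that is critical along curves, reminiscent of round handles [1], and let the objectives take turns dissenting, as in Condorcet's cycle. Theorem 3.4 is related in spirit to the hardness of approximate Sperner problems [7], and uses the standard union bound for list recovery of random codes.

## 2 The shares of a critical point

For $\lambda\in\Delta_m$ define
$$W_\lambda(x)=\sum_i\lambda_i\frac{\nabla f_i(x)}{\max\{\|\nabla f_i(x)\|,\epsilon\}}.$$
Every point with $\|W_\lambda\|\le\epsilon$ is $\epsilon$-critical with shares $\lambda$.

**Lemma 2.1.** *Let $F\in\mathcal F(m,n)$ and $x\in\mathbb B$.*

1. *The point $x$ is $\epsilon$-critical with some shares if and only if $\min_i\|\nabla f_i(x)\|\le\epsilon$ or $\|V_c(x)\|\ge1/\epsilon$. An empty $V_c$ counts as infinite.*
2. *The field $W_\lambda$ is $(1/\epsilon)$-Lipschitz and has a zero in $\mathbb B$.*
3. *Given $M$ points, one of which has $\|W_\lambda\|\le\epsilon/2$, a point with $\|W_\lambda\|\le\epsilon$ can be selected with probability $0.9$ using $O(M^2/\epsilon^2)$ queries.*
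4. *If $x$ is $\epsilon$-critical, then $\|\sum_iw_i\nabla f_i(x)\|\le2\epsilon$ for some $w\in\Delta_m$.*
5. *Let $x$ be $\epsilon$-critical with shares $\lambda$. Suppose every gradient with index outside $S$ has norm above $\epsilon$ and cosine at least $1-\theta$ with one fixed vector. Then $\sum_{i\in S}\lambda_i\ge(1-\theta-\epsilon)/2$.*

*Proof.* (1) An objective with a small gradient can take the whole share. Otherwise the minimax theorem gives
$$1/\|V_c\|=\max_{\|v\|\le1}\min_i(-u_i^Tv)=\min_\lambda\Big\|\sum_i\lambda_iu_i\Big\|.$$

(2) Each fraction in $W_\lambda$ is the projection of $\nabla f_i/\epsilon$ onto $\mathbb B$. Since $W_\lambda(x)^Tx\ge0$ on the sphere, Brouwer's theorem gives a zero.

(3) Estimate $W_\lambda$ at each point from $\lceil160M/\epsilon^2\rceil$ indices drawn from $\lambda$. By Chebyshev's inequality, all errors are at most $\epsilon/4$ with probability $0.9$. Select the smallest estimate.

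(4) If some gradient is small, take a vertex of $\Delta_m$. Otherwise take $w_i\propto\lambda_i/\|\nabla f_i(x)\|$. Each gradient vanishes somewhere in $\mathbb B$, so its norm on $\mathbb B$ is at most $2$. The normalizing sum is therefore at least $1/2$.

(5) Projecting $\sum_i\lambda_iu_i$ on the fixed vector gives $\epsilon\ge1-\theta-2\sum_{i\in S}\lambda_i$. ∎

We also need three standard tools.

**Projected steps.** Let $\nabla\Phi$ be $(1/\zeta)$-Lipschitz, with $\nabla\Phi(x)^Tx\ge0$ on the sphere. Let $x\in\mathbb B$ and $\|\hat g-\nabla\Phi(x)\|\le\xi$. Let $x^+$ be the projection of $x-\zeta\hat g$ onto $\mathbb B$, and put $s=\|x^+-x\|/\zeta$. Then
$$\Phi(x)-\Phi(x^+)\ge\zeta s(s/2-\xi),\qquad\|\nabla\Phi(x^+)\|\le2s+\xi.\tag{1}$$
The first inequality follows from the descent lemma. For the second, $(x-x^+)/\zeta-\hat g=\nu x^+$, where $\nu\ge0$ and $\nu=0$ unless $\|x^+\|=1$. Hence $\|\nabla\Phi(x^+)\|\le\|\nabla\Phi(x^+)+\nu x^+\|\le2s+\xi$.

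**Smoothing.** Let $g$ be bounded and $\ell$-Lipschitz for a Euclidean norm, let $\varsigma>0$, and put $t=\varsigma/(3\ell)$. The Lasry–Lions regularization [12] is
$$\tilde g(x)=\sup_z\inf_y\{g(y)+\|y-z\|^2/(2t)-\|z-x\|^2/t\}.$$
It takes values in $[\inf g,\sup g]$, is $\ell$-Lipschitz, satisfies $|\tilde g-g|\le\ell\varsigma$, and has a $(6\ell/\varsigma)$-Lipschitz gradient. The extrema are attained with $\|y-z\|\le\ell t$ and $\|z-x\|\le\ell t/2$. So $\tilde g(x)$ and $\nabla\tilde g(x)$ depend only on the values of $g$ within distance $\varsigma$ of $x$. We call this *smoothing at radius $\varsigma$*.

**Rescaling.** Let the functions $\tilde f_i$ be $\mu$-strongly convex with $L$-Lipschitz gradients, and let $R\ge\max_i\|\nabla\tilde f_i(0)\|/\mu$. Then $f_i(x)=\tilde f_i(Rx)/(LR^2)$ defines a problem in $\mathcal F_{L/\mu}$. Gradient directions are preserved, and gradient norms are divided by $LR$.

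## 3 The cost of spreading the shares

### 3.1 A dichotomy for smooth objectives

**Theorem 3.1.** *Let $\Lambda\subseteq\Delta_m$ be closed and nonempty, and let $\tau=\max_{\lambda\in\Lambda}\max_i\lambda_i$.*

1. *If $\tau\ge1/2$, the cost of $\Lambda$ on $\mathcal F(m,n)$ is $O(1/\epsilon^2)$.*
2. *If $\tau<1/2$, $n\ge8$ and $\epsilon\le(c(1/2-\tau)/m)^2$, the cost lies between $\epsilon^{-cn}$ and $\epsilon^{-Cn}$.*

For the lower bound we build objectives whose gradients, with at most one exception, are nearly equal at every point away from the end of a hidden curve.

**The curve.** Let $0<\delta\le\delta_0$, where $\delta_0$ is a small absolute constant. Put $Q=\lfloor\delta^{-n/100}\rfloor$ and $T=2Q$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

Take four disjoint blocks of $q=\lfloor n/4\rfloor$ coordinates, spanning subspaces $E_0,\dots,E_3$. Let $b_2,b_3$ be the normalized indicator vectors of the last two blocks. For $-1\le j\le T+1$, let $a_j$ be the normalization of an independent uniform point of the cube $[1,2]^q\subset E_{j\bmod2}$. For $t\in[j,j+1]$ set
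$$\Gamma(t)=\frac{\tanh t}{2}\big(\cos t\;b_2+\sin t\;b_3+\cos\vartheta\;a_j+\sin\vartheta\;a_{j+1}\big),\qquad\vartheta=\tfrac\pi2\chi(t-j).$$
This is a smooth curve on $[-1,T+1]$ with $\Gamma(0)=0$, and
$$\|\Gamma(t)\|=\frac{|\tanh t|}{\sqrt2},\qquad\|\Gamma'\|^2\ge\frac3{16},\qquad\|\Gamma^{(l)}\|_\infty\le\frac C{\sqrt n}\quad(0\le l\le3).\tag{2}$$
Moreover,
$$\|\Gamma(s)-\Gamma(t)\|\ge c|s-t|\quad\text{for }|s-t|\le2.\tag{3}$$
For small $|s-t|$ this follows from (2) by Taylor's formula. For the remaining values, the components along $b_2,b_3$ give the lower bound $\frac12\max\{|\tanh s|,|\tanh t|\}\,|\sin(s-t)|$.

Say that $x$ *hits* $a_j$ if the projection of $x$ onto $E_{j\bmod 2}$ is nonzero and spans a line within $40\delta$ of $a_j$. For $j\ge1$ and $t\in[j,j+1]$, one of the coefficients of $a_j,a_{j+1}$ in $\Gamma(t)$ exceeds $1/4$. For such $t$, therefore,
$$\|x-\Gamma(t)\|\le10\delta\ \Longrightarrow\ x\text{ hits }a_j\text{ or }a_{j+1}.\tag{4}$$
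A fixed $x$ hits $a_j$ only if the underlying point of the cube lies in a fixed cylinder of length $4\sqrt q$ and radius $80\delta\sqrt q$. This has probability at most $(C\delta)^{q-1}\le\delta^{n/22}=:p$.

Call the sequence *separated* if no $a_j$ hits another. This fails with probability at most $(T+3)^2p$. The projections of $\Gamma(s)$ onto $E_0$ and $E_1$ are multiples of individual $a_j$. Hence separation and (4) give $\|\Gamma(s)-\Gamma(t)\|>10\delta$ whenever $|s-t|\ge2$. The random instance is drawn conditionally on separation.

**Coordinates near the curve.** Let $r(x)$ be the distance from $x$ to $\Gamma([0,T])$. Then $r(x)\le\|x\|$.

Suppose $r(x)<5\delta$. By separation and (3), all parameters $t$ with $\|x-\Gamma(t)\|\le5\delta$ lie in an interval of length $O(\delta)$. On that interval, $\frac12\|x-\Gamma(t)\|^2$ has second derivative at least $1/8$. So it has a unique minimizer $t(x)\in(-1,T+1)$, which is smooth in $x$, with
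$$\nabla t=\frac{\Gamma'(t)}{\|\Gamma'(t)\|^2-(x-\Gamma(t))^T\Gamma''(t)}.$$
Let $\bar t$ be the point of $[0,T]$ nearest to $t(x)$. Then $\Gamma(\bar t)$ is the point of $\Gamma([0,T])$ nearest to $x$, and
$$\nabla(r^2/2)=x-\Gamma(\bar t),\qquad\nabla t^T\,\Gamma'(\bar t)=1+O(\delta)\ge\tfrac12.\tag{5}$$
The functions $t$, $\bar t$, $\nabla t$ and $\nabla(r^2)$ are locally $C$-Lipschitz. Where $r\ge\delta/2$, the gradient $\nabla r$ is locally $(C/\delta)$-Lipschitz.

**The objectives.** Let $s_i$ be the smooth $m$-periodic function with $s_i(t)=t-m\chi(t-i+1)$ on $[0,m]$. It and its first two derivatives are bounded by $Cm$. At every $t$, all but at most one of the derivatives $s_i'(t)$ equal $1$.

Given $\theta\in(0,1/2]$, let $\eta=c_1\theta\delta^2/m$ with $c_1$ a small absolute constant. Define
$$h=\tfrac12r^2+\tfrac12\chi(r/\delta-2)(\|x\|^2-r^2),\qquad\psi=-1+2\chi(r/\delta-1)-\chi(r/\delta-3),$$
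$$\tilde f_i=h+\eta\,\psi\,s_i(t),\qquad G=\nabla h+\eta\,\psi\,\nabla t .$$
Where $r\ge4\delta$ we have $\psi=0$, and these formulas mean $\tilde f_i=\frac12\|x\|^2$ and $G=x$. This region contains the unit sphere. The gradients $\nabla\tilde f_i$ are $C\delta^{-2}$-Lipschitz, so $f_i=c\delta^2\tilde f_i$ defines a problem in $\mathcal F(m,n)$.

Call $x$ *terminal* if $\|x-\Gamma(T)\|<4\delta$.

**Lemma 3.2.** *If $x$ is not terminal, then $\|G(x)\|\ge c\eta$, and $\|\nabla\tilde f_i(x)-G(x)\|\le\theta\|G(x)\|$ for all but at most one $i$.*

*Proof.* If $r\ge4\delta$, all gradients equal $G=x$, and $\|x\|\ge4\delta$. Assume $r<4\delta$. Since $x$ is not terminal, $t<T$. Three cases remain.

**Case 1: $r<\delta$.** Here $\psi=-1$ locally, so $\nabla\tilde f_i=G$ whenever $s_i'(t)=1$. The parameter $\bar t<T$ minimizes the distance over $[0,T]$, so
$$\nabla h^T\Gamma'(\bar t)=(x-\Gamma(\bar t))^T\Gamma'(\bar t)\le0.$$
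By (5), $G^T\Gamma'(\bar t)\le-\eta/2$.

**Case 2: $2\delta<r<3\delta$ and $t>0$.** Here $\psi=1$ locally, so again all but at most one gradient equal $G$. The vector $x-\Gamma(t)$, and hence $\nabla r$, is orthogonal to $\Gamma'(t)$. Thus
$$\nabla h^T\Gamma'(t)=\chi(r/\delta-2)\,\Gamma(t)^T\Gamma'(t)\ge0,$$
because $\|\Gamma\|$ increases for $t>0$. By (5), $G^T\Gamma'(t)\ge\eta/2$.

**Case 3: all other points.** Now $r\ge\delta$. If $r\le2\delta$, then $\|\nabla h\|=r$. If $r\ge3\delta$, then $\nabla h=x$. If $t\le0$, then $r=\|x\|$ and again $\nabla h=x$. In each situation $\|\nabla h\|\ge\delta$. Also
$$\|\nabla\tilde f_i-\nabla h\|+\|G-\nabla h\|\le C\eta m/\delta\le\theta\delta/2 .$$
So $\|G\|\ge\delta/2$, and the claim holds for every $i$. ∎

**Lemma 3.3.** *Suppose a query at $x$ reveals $G$ and all $\tilde f_i$ within distance $\delta$ of $x$. A randomized method making at most $Q$ queries visits a terminal point with probability at most $1/4$.*

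*Proof.* Fix the method's random bits, and first draw the $a_j$ without conditioning. Simulate the method, answering its $l$-th query $x_l$ from the instance built with $2l$ in place of $T$. That instance uses only $a_{-1},\dots,a_{2l+1}$. If these are not separated, answer arbitrarily.

In the simulation, $x_l$ is independent of $a_{2l},\dots,a_{T+1}$. The probability that separation fails, or that some $x_l$ hits some $a_j$ with $j\ge2l$, is at most
$$\big((T+3)^2+QT\big)p\le27\,\delta^{n/22-n/50}\le1/10.$$
Outside this event, (4) puts each $x_l$ more than $10\delta$ from $\Gamma([2l,T+1])$. The truncated and true instances then agree within distance $\delta$ of $x_l$. By induction the simulation is the true run, and no query is terminal. Conditioning on separation increases the bound to at most $1/9$. ∎

*Proof of Theorem 3.1.* (1) Choose $\lambda\in\Lambda$ and $i$ with $\lambda_i\ge1/2$. By (1) with $\zeta=1$ and $\xi=0$, projected gradient descent finds $x\in\mathbb B$ with $\|\nabla f_i(x)\|\le\epsilon$ in $O(1/\epsilon^2)$ queries. The vector $u_i=-\sum_{j\ne i}\lambda_ju_j/\lambda_i$ lies in $\mathbb B$ and certifies the shares $\lambda$.

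(2) For the upper bound, apply parts 2 and 3 of Lemma 2.1 to an $(\epsilon^2/2)$-net of $\mathbb B$.

For the lower bound, take $\theta=(1/2-\tau)/2$ and $\delta=\epsilon^{1/8}$. By Lemma 3.2, at a non-terminal point all but one of the $\nabla f_i$ have cosine at least $1-\theta$ with $G$ and norm at least $c\theta\delta^4/m>\epsilon$. If the point is $\epsilon$-critical, Lemma 2.1(5) gives the remaining objective a share of at least $(1-\theta-\epsilon)/2>\tau$. Hence every solution is terminal. Count the output as one more query and apply Lemma 3.3. ∎

In particular, three objectives and a constant $\epsilon$ already force $e^{\Omega(n)}$ queries if no share may exceed $0.49$.

### 3.2 An exponential cost for $k$ out of $m$ convex objectives

Let $\Lambda_k=\{\lambda\in\Delta_m:\max_i\lambda_i\le1/k\}$. A solution must involve at least $k$ objectives, and the method may choose which.

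**Theorem 3.4.** *Let $m\ge3$ and $1\le k\le m$ be integers.*

1. *The cost of $\Lambda_k$ on $\mathcal F_\kappa(m,n)$ is at most $(\kappa/\epsilon)^{Ck}$.*
2. *If $k\ge C\log m$, $\kappa\ge m^C$ and $\epsilon\le m^{-C}$, its cost on $\mathcal F_\kappa(m,m+1)$ is at least $e^{ck}$.*

Both convex lower bounds use the following coordinatewise form of the field $G$. For $z\in\mathbb R^d$, write $\|z\|_{(j)}^2=z_j^2+\|z\|^2/d$.

**Lemma 3.5.** *For every $d\ge8$ there are a random map $v:\mathbb R^d\to[-1,1]^d$ and a random set of terminal points with the following properties.*

1. *Each $v_j$ is $C$-Lipschitz for $\|\cdot\|_{(j)}$, and $v_j(z)=\operatorname{sign}z_j$ when $|z_j|\ge1$.*
2. *If $A\ge1$, $\|z\|_\infty\le A$ and $z$ is not terminal, then $|v_j(z)|=1$ for at least $cd/A^2$ indices.*
3. *A method making at most $e^{cd}$ queries, each revealing $v$ on a ball of radius $c\sqrt d$, queries a terminal point with probability at most $1/4$.*

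*Proof.* Take the field $G$ with $n=d$, $m=3$, $\theta=1/2$ and $\delta=\delta_0$. Differentiating $h$ gives $G(x)=\alpha(x)x+\beta(x)$, where
$$\alpha=1+\frac{\chi'(r/\delta-2)(\|x\|^2-r^2)}{2\delta r}\ge1,\qquad\beta=\big(\chi(r/\delta-2)-\alpha\big)\Gamma(\bar t)+\eta\psi\nabla t .$$
Here $\alpha=1$ unless $2\delta<r<3\delta$, and $\beta=0$ for $r\ge4\delta$. By (2), the functions $\alpha$ and $\sqrt d\,\beta_j$ are bounded by an absolute constant $C_0\ge1$ and are $C_0$-Lipschitz. By Lemma 3.2, $\|G\|\ge c_0$ at non-terminal points, for an absolute $c_0\le1$.

Put $x=2C_0z/\sqrt d$, and call $z$ terminal when $x$ is. Let $v_j(z)$ be the truncation to $[-1,1]$ of
$$\frac2{c_0}\sqrt d\,G_j(x)=\frac2{c_0}\big(2C_0\alpha z_j+\sqrt d\,\beta_j\big).$$
The truncation equals $\operatorname{sign}z_j$ when $|z_j|\ge1$. On the slab $|z_j|\le1$ it is $C$-Lipschitz for $\|\cdot\|_{(j)}$. This proves (1).

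Under the hypotheses of (2), the displayed numbers are bounded by $CA$ and their squares sum to at least $4d$. So at least $3d/(CA)^2$ of them have absolute value at least $1$. Part (3) is Lemma 3.3. ∎

*Proof of Theorem 3.4.* (1) Let $\lambda$ be uniform on any $k$ objectives. A zero $x^*\in\mathbb B$ of $W_\lambda$ minimizes $\sum_iw_if_i$ for some $w\in\Delta_k$. If $\|w'-w\|_1\le\epsilon^2/(8\kappa)$, strong convexity puts the minimizer of $\sum_iw_i'f_i$ within $\epsilon^2/4$ of $x^*$. Compute such minimizers to accuracy $\epsilon^2/4$ by gradient descent, for a net of $(C\kappa/\epsilon^2)^k$ weights. Project them onto $\mathbb B$ and apply Lemma 2.1(3).

(2) We construct a Lipschitz map that selects a few objectives from any weight vector. We then make all unselected objectives agree.

**Step 1: partitions.** Fix an absolute $\gamma>0$ such that Lemma 3.5(2), with $A=2$, gives at least $2\gamma d$ indices. Put
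$$d=\lfloor\gamma k/20\rfloor,\qquad k'=\lceil4d/\gamma\rceil\le k/4,\qquad J=\lceil2\gamma^{-1}\ln m\rceil.$$
We need $J$ partitions of the objectives into $2d$ buckets, labelled $(j,\sigma)$ with $1\le j\le d$ and $\sigma=\pm1$. They must have the following property: if at least $2\gamma d$ buckets are deleted from each partition, fewer than $k'$ objectives escape all deletions.

Independent uniform assignments have this property with positive probability. There are at most $4^{dJ}$ choices of deletions. For each choice, $k'$ or more objectives escape with probability at most $(me^{-\gamma J})^{k'}\le e^{-2dJ}$. Fix such partitions.

**Step 2: the selection map.** Given $z\in\mathbb R^m$, start with $p_i$ equal to $mz_i$ truncated to $[0,1]$. For each partition in turn, let $\beta_{j\sigma}$ be the largest $p_i$ in bucket $(j,\sigma)$, or $0$ if the bucket is empty. Set
$$\xi_j=2(\beta_{j,+}-\beta_{j,-}),\qquad p_i\leftarrow\min\{1,\ 2p_i,\ 1+\sigma v_j(\xi)\}\quad\text{for }i\text{ in bucket }(j,\sigma).$$
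Let $\pi(z)\in[0,1]^m$ be the final vector. Call the $J$ points $\xi$ the *probes* of $z$.

If a probe is not terminal, at least $2\gamma d$ buckets have $\sigma v_j(\xi)=-1$. Their entries become zero and stay zero. By Step 1,
$$\text{if no probe of $z$ is terminal, then $\pi(z)$ has fewer than $k/4$ nonzero entries.}\tag{6}$$

Each round preserves the property $\max_ip_i=1$. Indeed, suppose $\beta_{j\sigma}=1$. If $\sigma v_j(\xi)\ge0$, this bucket keeps an entry equal to $1$. Otherwise $\sigma\xi_j<1$ by Lemma 3.5(1). Then $\beta_{j,-\sigma}>1/2$, and the opposite bucket acquires an entry equal to $1$.

For $w\in\Delta_m$, some $\pi_i(w)$ therefore equals $1$, while $\pi_i(w)\le2^Jmw_i$. Also, each round is $C$-Lipschitz in the maximum norm. So there is $M=m^{O(1)}$, larger than any prescribed absolute constant, such that all coordinates of $\pi$ and of the probes are $M$-Lipschitz in $z$, and
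$$w^T\pi(w)\ge1/M\quad\text{for all }w\in\Delta_m.\tag{7}$$

**Step 3: the objectives.** Let $\tilde\pi_i$ be $\pi_i$ smoothed at radius $M^{-4}$. Then $|\tilde\pi_i-\pi_i|\le M^{-3}$, and $\nabla\tilde\pi_i$ is $6M^5$-Lipschitz. With $H=M^{10}$, define on $\mathbb R^m\times\mathbb R$
$$\tilde f_i(z,y)=\tfrac12\|z-e_i\|^2+\tfrac12(Hy)^2-M^{-8}\tilde\pi_i(z)\sin(Hy).$$
In the variables $(z,Hy)$, the last term has a $\frac12$-Lipschitz gradient. So we may rescale with $\mu=1/2$, $L=2H^2$ and $R=4M^2$. The condition number is $4M^{20}$. A query at $(z,y)$ can be answered with $J$ queries to $v$, made at the probes of $z$.

**Step 4: every solution has a terminal probe.** Let $\epsilon\le M^{-30}$, and let $(z,y)$ correspond to a solution. Lemma 2.1(4) gives $w\in\Delta_m$ with
$$\Big\|\sum_iw_i\nabla\tilde f_i(z,y)\Big\|\le2\epsilon LR\le M^{-7}.$$
The $z$ and $y$ components of this inequality give
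$$\|z-w\|\le2M^{-7},\qquad\big|H^2y-M^2\cos(Hy)\,w^T\tilde\pi(z)\big|\le M^{-7}.$$
Hence $|Hy|\le2M^{-8}$. By (7), $w^T\tilde\pi(z)\ge1/(2M)$, and so $H^2y\ge M/5$.

Every objective with $\pi_i(z)=0$ now has $\partial_y\tilde f_i\ge M/6$ and $\|\nabla_z\tilde f_i\|\le2$. After rescaling, its gradient has norm above $\epsilon$ and cosine at least $0.9$ with the $y$ axis. By Lemma 2.1(5), the support of $\pi(z)$ carries a total share of at least $1/3$. With shares in $\Lambda_k$, the support has at least $k/3$ elements. By (6), some probe is terminal.

Lemma 3.5(3) gives a cost of at least $e^{cd}/J-1$. For $k\ge C\log m$ this is at least $e^{ck}$. ∎

### 3.3 A $\sqrt\kappa$ threshold for balancing all objectives

For $\rho\ge1$, let $\Lambda^\rho=\{\lambda\in\Delta_m:\max_i\lambda_i\le\rho\min_i\lambda_i\}$. Put $\omega=\kappa^{-1/2}$.

The method below descends on the average of the square roots of the optimality gaps. For $\kappa=1$ this is a smoothed Fermat–Weber problem.

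> **Algorithm 1: Square-root descent**
>
> Set $\zeta=\epsilon^2$, $\xi=\omega\epsilon/20$, $K=\lceil1/(2\zeta\xi^2)\rceil+1$ and $x=0$. Repeat at most $K$ times:
>
> 1. Draw $\lceil3K/\xi^2\rceil$ indices independently and uniformly.
> 2. For each drawn $i$, compute by deterministic gradient descent from $0$ a number $\ell_i$ with $\zeta^2/2\le\min f_i-\ell_i\le\zeta^2$.
> 3. Let $\hat g$ be the sample average of $\nabla f_i(x)/\sqrt{2(f_i(x)-\ell_i)}$.
> 4. Let $x^+$ be the projection of $x-\zeta\hat g$ onto $\mathbb B$. If $\|x^+-x\|\le4\zeta\xi$, return $x^+$. Otherwise set $x\leftarrow x^+$.

**Theorem 3.6.**

1. *If $\rho\ge\sqrt\kappa$, the cost of $\Lambda^\rho$ on $\mathcal F_\kappa(m,n)$ is at most $(\kappa/\epsilon)^C$, for all $m$ and $n$.*
2. *If $1\le\rho\le c\sqrt\kappa$, there are $m,n\le\kappa^C$ such that, for $\epsilon\le\kappa^{-C}$, this cost is at least $\exp(c\kappa/\rho^2)$.*
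3. *Every nonempty set of shares has cost at most $\epsilon^{-C\kappa}$ on $\mathcal F_\kappa(m,n)$, for all $m$ and $n$.*

By (2), a method with $\mathrm{poly}(m,n,\kappa,1/\epsilon)$ queries can only guarantee a ratio $\rho(\kappa)=\Omega(\sqrt{\kappa/\log\kappa})$. So the ratio in (1) is nearly optimal. By (3), for constant $\rho$ and $\epsilon=\kappa^{-C}$, the exponent in (2) is optimal up to a factor $O(\log\kappa)$. Part (3) is proved in the appendix.

*Proof of part 1.* Put $\phi_i=\sqrt{2(f_i-\ell_i)}\ge\zeta$ and $\Phi=\frac1m\sum_i\phi_i$. Smoothness and strong convexity give
$$\|\nabla f_i\|^2\le\phi_i^2\le\kappa\|\nabla f_i\|^2+2\zeta^2 .$$
Thus $\|\nabla\phi_i\|\le1$ everywhere, and $\|\nabla\phi_i\|\ge\omega(1-\epsilon^2)$ wherever $\|\nabla f_i\|>\epsilon$. Almost everywhere,
$$\nabla^2\phi_i=(\nabla^2f_i-\nabla\phi_i\nabla\phi_i^T)/\phi_i,$$
so $\nabla\Phi$ is $(1/\zeta)$-Lipschitz.

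By Chebyshev's inequality, with probability at least $2/3$ all estimates have error at most $\xi$. By (1), each iteration that does not return then lowers $\Phi$ by more than $4\zeta\xi^2$. Since $\Phi$ varies by at most $2$ on $\mathbb B$, the algorithm returns. Its output has $\|\nabla\Phi\|\le9\xi\le\omega\epsilon/2$.

At the output, let $\mu_i=\max\{\|\nabla\phi_i\|,\omega\}\in[\omega,1]$ and take $\lambda_i\propto\mu_i$. Then $\lambda\in\Lambda^{\sqrt\kappa}$. For objectives with small gradients choose $u_i=\nabla\phi_i/\mu_i$. For every $i$ we then have $\|\mu_iu_i-\nabla\phi_i\|\le\omega\epsilon^2$, so
$$\Big\|\sum_i\lambda_iu_i\Big\|\le\frac{\|\nabla\Phi\|+\omega\epsilon^2}{\omega}\le\epsilon .$$
Each $\ell_i$ takes $O(\kappa\log(1/\epsilon))$ queries, so the total is polynomial in $\kappa/\epsilon$. ∎

*Proof of part 2.* Each objective will prefer one sign of one coordinate. When its preference conflicts with the field $v$, its gradient acquires a large component in a private coordinate. Normalization then removes most of its influence.

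Let $\nu\le1/12$ be a small absolute constant. Choose an absolute $\gamma\in(0,1]$ such that Lemma 3.5(2), with $A=3/\nu$, gives at least $2\gamma d$ indices. Put
$$D=144\rho/\gamma,\qquad H=D/\nu^2,\qquad d=\lfloor\kappa/(4H^2)\rfloor .$$
Smooth $v_j$ in the norm $\|\cdot\|_{(j)}$, at a small constant radius that does not depend on $\nu$. This gives $\tilde v_j\in[-1,1]$ with $|\tilde v_j-v_j|\le1/8$. Lemma 3.5(1) implies $z_j\tilde v_j(z)\ge-1$. Let $g_{j\sigma}=\chi(3-4\sigma\tilde v_j)$.

For each type $(j,\sigma)$ take $m/(2d)$ objectives, and give objective $i$ its own coordinate $y_i$. Thus $n=d+m$. Define
$$\tilde f_i(z,y)=\sigma z_j+\frac\nu2\big(\|z\|_{(j)}^2+H^2\|y\|^2\big)-\nu^2g_{j\sigma}(z)\sin(Hy_i).$$
In the norm defined by the bracket, the last term has a $C\nu^2$-Lipschitz gradient. For small $\nu$ we may therefore rescale with $\mu=\nu/(2d)$, $L=2\nu H^2$ and $R=(2+D)/\mu$. The condition number is $4dH^2\le\kappa$.

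On the ball of radius $R$, all gradients have norm at most $B=2LR\le\kappa^C$, a bound that does not depend on $m$. Let $m$ be the least multiple of $2d$ exceeding $32d^3D^2\rho B$, and assume $\epsilon<1/(8dDB)$. Both $m$ and the reciprocal of this threshold are polynomial in $\kappa$. A gradient of norm at least $1/(4d)$ has norm above $\epsilon$ after rescaling.

With $Y=\nu H^2y$, the gradients are
$$\nabla_z\tilde f_i=(\sigma+\nu z_j)e_j+\frac\nu dz+E_i,\qquad\nabla_y\tilde f_i=Y-Dg_{j\sigma}(z)\cos(Hy_i)\,e_i .$$
Since $\|\cdot\|_{(j)}\le\sqrt2\|\cdot\|_\infty$, the remainder satisfies $\|E_i\|_1\le\nu|\sin(Hy_i)|$ for small $\nu$.

Let $(z,y)$ correspond to a solution. All its shares lie in $[1/(\rho m),\rho/m]$. We show that $z$ is terminal.

**Step 1: $\|Y\|\le1/d$.** Suppose not. Along the unit vector $(0,Y/\|Y\|)$, objective $i$ has slope at least $\|Y\|-D|Y_i|/\|Y\|$. This is at least $1/(2d)$ for all but $4d^2D^2$ objectives. The exceptions have total share at most $1/(8dB)$. The component of $\sum_i\lambda_iu_i$ in this direction is thus at least $1/(4dB)-1/(8dB)>\epsilon$, a contradiction.

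It follows that $|Hy_i|\le1/d$ and $\|E_i\|_1\le\nu/d$.

**Step 2: $\|z\|_\infty\le3/\nu$.** If $|z_l|>3/\nu$, every objective has slope at least $1/d$ along $(\operatorname{sign}(z_l)e_l,0)$. Then $\|\sum_i\lambda_iu_i\|\ge1/(dB)>\epsilon$, a contradiction.

**Step 3: $z$ is terminal.** Let $e=(\tilde v(z),0)$, so $\|e\|\le\sqrt d$. An objective of type $(j,\sigma)$ satisfies $\nabla\tilde f_i^Te\ge\sigma\tilde v_j-3\nu$. Consequently:

- If $\sigma\tilde v_j\le1/2$, then $g_{j\sigma}=1$ and $\|\nabla\tilde f_i\|\ge D/2$. Hence $u_i^Te\ge-4/D$.
- If $\sigma\tilde v_j>1/2$, then $\nabla\tilde f_i^Te\ge1/4$. The gradient is not small, and $u_i^Te>0$.
- If moreover $\sigma v_j=1$, then $g_{j\sigma}=0$, $\|\nabla\tilde f_i\|\le9$ and $\nabla\tilde f_i^Te\ge1/2$. Hence $u_i^Te\ge1/18$.

If $z$ were not terminal, the last group would contain at least a fraction $\gamma$ of the objectives. We would get
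$$\sum_i\lambda_iu_i^Te\ge\frac\gamma{18\rho}-\frac4D=\frac4D>\epsilon\sqrt d,$$
a contradiction.

Each query to an objective needs one query to $v$. Lemma 3.5(3) gives the bound, since $d\ge c\kappa/\rho^2$. ∎

## 4 Discussions

Unrestricted criticality is cheap because one objective may block a direction that all the others favour. Theorem 3.1 shows that, without convexity and for small $\epsilon$, excluding such outcomes costs exponentially many queries in the dimension. Convexity does not remove the difficulty when the condition number is polynomially large, even if the method chooses which objectives to take into account (Theorem 3.4). A bounded condition number does help. All objectives can then be balanced within a factor $\sqrt\kappa$ at a polynomial cost independent of $m$, and this factor is nearly optimal (Theorem 3.6).

These are worst-case statements, and no constants have been optimized. The requirement on the output is scale-free, but our algorithms use function values and gradient norms. The lower bounds hold even with this information.

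**Future work.** For $1\ll\rho\ll\sqrt\kappa$ we have not determined the exponent. The cost lies between $\exp(c\kappa/\rho^2)$ and $\epsilon^{-C\kappa}$. It is also open how small the condition number in Theorem 3.4(2) can be, and whether the ratio $\sqrt\kappa$ can be reached in polynomially many queries from gradient directions alone.

## A Proof of Theorem 3.6, part 3

Fix allowed shares $\lambda$ and a zero $x^*\in\mathbb B$ of $W=W_\lambda$. In the manner of Schöning [15], we restart a short random walk, each step of which approaches $x^*$ with constant probability.

The state of the walk is a point $x$ and a radius $r$. Suppose that $x-x^*=\varrho e$, with $\|e\|=1$ and $r/2\le\varrho\le r$. For one objective $f$, write
$$g=\nabla f(x),\qquad N=\max\{\|g\|,\epsilon\},\qquad u=g/N,\qquad a=u^Te,\qquad\alpha=\omega+N/r.$$
Let $g^*,N^*,u^*,a^*$ be the first four quantities at $x^*$.

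For each integer $j\ge0$ with $2^j\alpha\le1$, put $\ell_j=2^j\alpha r$. Let $x-\ell_jv_j^\circ$ minimize $f$ over the ball of radius $\ell_j$ around $x$. Projected gradient descent finds $v_j\in\mathbb B$ with $\|v_j-v_j^\circ\|\le\omega/2$ in $O(\kappa\log2\kappa)$ queries. Define
$$Z=a-a^*-\frac\omega8\|u-u^*\|,\qquad P=a^2+\sum_j2^{-j}(v_j^Te)^2 .$$

**Lemma A.1.** $\alpha Z\ge\omega^2/4-116P$.

*Proof.* Let $D=\|g-g^*\|$ and $S=(g-g^*)^Te$. Co-coercivity and strong convexity give $S\ge\max\{D^2/\varrho,\omega^2\varrho\}\ge\omega D$. From $N^*(u-u^*)=g-g^*+(N^*-N)u$ and $|N^*-N|\le D$ we get
$$N^*Z\ge\tfrac34S-|a|D.\tag{8}$$
If $|a|\le\omega/4$, then $N^*Z\ge S/2$, while $N^*\le N+D\le2\alpha S/\omega^2$. So $\alpha Z\ge\omega^2/4$.

If $|a|>\omega/4$, it suffices to show $\alpha Z\ge-112P$. We may assume $Z<0$, and then (8) gives $D<\frac43|a|r$.

**Case 1: $N^*\ge N/2$.** We have $D\le3N^*$ and $|Z|\le|a|D/N^*$. Hence $\omega|Z|\le12a^2$ and $(N/r)|Z|\le\frac83a^2$, which suffices.

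**Case 2: $N^*<N/2$.** We have $N<2D$, so $\alpha\le7|a|$. Also $Z\ge-2|a|-a^*$, so $\alpha Z\ge-14a^2-\alpha a^*$. If $a^*\le2\alpha$, then $\alpha a^*\le98a^2$, which suffices.

Otherwise choose $j\ge0$ with $2^{j+1}\alpha<a^*\le2^{j+2}\alpha$. Then $\ell_j<a^*\varrho$. The gradient at the ball minimizer is $\nu v_j^\circ$, with $\nu\ge0$ and with $\|v_j^\circ\|=1$ if $\nu>0$. Monotonicity of $\nabla f$ gives
$$\nu\,(v_j^\circ)^T(\varrho e-\ell_jv_j^\circ)\ge(g^*)^T(\varrho e-\ell_jv_j^\circ)\ge N^*(\varrho a^*-\ell_j)>0 .$$
Thus $(v_j^\circ)^Te>\ell_j/\varrho\ge2^j\alpha$, and $v_j^Te\ge2^{j-1}\alpha$. It follows that $\alpha a^*\le16\cdot2^{-j}(v_j^Te)^2$, which suffices. ∎

**One step.** Draw $\lceil C\kappa/\epsilon^2\rceil$ objectives from $\lambda$. All sums below run over these draws. Let $\hat W$ and $\hat W^*$ be the sample averages of $u$ and $u^*$. By a fair coin, choose as direction either $\hat W$ or
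$$X=\sum\alpha^{-1/2}\Big(\gamma\,u+\sum_j2^{-j/2}\gamma_jv_j\Big),$$
where all coefficients $\gamma,\gamma_j$ are independent standard Gaussians. Both directions are computable without knowing $x^*$.

Suppose $\|W(x)\|>\epsilon/2$. With probability at least $1/2$, both $\|\hat W-W(x)\|$ and $\|\hat W^*\|$ are at most $\omega\epsilon/200$. Assume this holds.

If $\sum Z\ge0$, then $(\hat W-\hat W^*)^Te\ge\frac\omega8\|\hat W-\hat W^*\|$. Since $\|\hat W\|\ge\epsilon/4$, the cosine between $\hat W$ and $e$ is at least $\omega/16$.

If $\sum Z<0$, Lemma A.1 gives
$$\mathbb E(X^Te)^2=\sum\frac P\alpha\ge\frac{\omega^2}{464}\sum\frac1\alpha,\qquad\text{while}\qquad\mathbb E\|X\|^2\le3\sum\frac1\alpha .$$
The Gaussian $X^Te$ exceeds its standard deviation with probability above $0.15$. The quantity $\|X\|^2$ exceeds twenty times its mean with probability at most $0.05$. So with probability at least $0.1$, the cosine between $X$ and $e$ is at least $b:=\omega/200$.

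Altogether, the chosen unit direction $d$ satisfies $d^Te\ge b$ with probability at least $1/40$. (A zero vector is replaced by any unit vector.) Replace $x$ by the projection of $x-brd/2$ onto $\mathbb B$, and replace $r$ by $r\sqrt{1-b^2/4}$. When $d^Te\ge b$, the new squared distance to $x^*$ is at most
$$\varrho^2-b^2r\varrho+b^2r^2/4\le r^2(1-b^2/4).$$
If instead $\varrho<r/2$, every direction leaves the distance below the new radius.

**The walk.** Start from $x=0$ and $r=1$. After $K=O(\kappa\log(1/\epsilon))$ steps, $r\le\epsilon^2/2$. Since $W$ is $(1/\epsilon)$-Lipschitz, some iterate has $\|W\|\le\epsilon/2$ with probability at least $40^{-K}$. Run $3\cdot40^K$ independent walks and apply Lemma 2.1(3) to all their iterates. The success probability exceeds $2/3$, and the number of queries is $\epsilon^{-O(\kappa)}$. ∎
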